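\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\B}{\mathcal B}
\newcommand{\cA}{\mathcal A}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\cH}{\mathcal H}
\newcommand{\cI}{\mathcal I}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\ms}[1]{\|#1\|_{\mathrm{ms}}}

\title{\bfseries Sharp limits on the locality of alias-free neural operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Convolutional neural operators (CNOs) are meant to be local, nonlinear and alias-free. We determine how far any architecture can combine these properties, where alias-free means that the computed map commutes with all translations, including subpixel ones. For bandlimited functions on a periodic grid with $2w+1$ points per side, a continuous alias-free map with receptive field of width at most $w$ is affine, while width $w+1$ admits nonlinear examples. For white-noise inputs and grids much larger than the receptive field $k$, the least possible ratio of aliasing error to nonlinearity is $(3-2\sqrt2)^k$, up to polynomial factors. In the same setting, approximating the CNO activation layer to a small error $\delta$ with aliasing $\eps\lesssim k^{-2}$ takes $k\asymp\delta^{-2}\log(1/\eps)$. On $\R^d$, for spectra of finite measure, Lipschitz local alias-free operators are linear for every finitely generated shift-invariant discretization of the input. For point samples at the Nyquist rate, we also find exactly which decay rates of an infinite receptive field avoid this obstruction.
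\end{abstract}

\section{Introduction.}

Many computations in science and engineering require one partial differential equation (PDE) to be solved for a large number of inputs. \emph{Operator learning} replaces the solver by a trained model of the solution operator \cite{NO}. Such a model is defined on functions but evaluated on arrays, and the two descriptions need not agree. Bartolucci et al.\ \cite{ReNO} call their difference the \emph{aliasing error}, and call a model a \emph{representation equivalent neural operator} (ReNO) when this error vanishes.

The \emph{convolutional neural operator} (CNO) of Raoni\'c et al.\ \cite{CNO} was designed to give this property to convolutional networks. Its convolutions are local. Its activation layer, adapted from \cite{Karras}, upsamples the signal, applies a pointwise nonlinearity and filters the result back to the original band. Representation equivalence is proved in \cite{CNO} for ideal sinc filters, which read the whole domain, and under the assumption that the nonlinearity has bandlimited output. The implementation uses filters with $12$ taps and is approximate, as its authors point out. Polynomial activations satisfy the assumption on the nonlinearity \cite{CNO,Michaeli}, but the resulting exact constructions still use global filters. Recent experiments show a similar tension: with $13$-tap filters, Scanvic et al.\ \cite{Scanvic} obtain either very small equivariance errors or good reconstructions, and they obtain both only with global filters.

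It is natural to ask whether a better design would remove this tension. Aliasing might cancel between channels or layers. One might use a nonlinearity that is not pointwise, or represent functions in another frame. We prove lower bounds that allow for these possibilities, together with matching constructions. Our contributions are the following.
\begin{itemize}
\item On the torus, with the same band for input and output, a continuous alias-free map that sees less than \emph{half the width of the domain} is affine. The threshold is exact at every resolution. There is no assumption on depth, width, activation or weight sharing.
\item For white-noise inputs on a large grid, each additional pixel of receptive field reduces the optimal ratio of aliasing to nonlinearity by the asymptotic factor $3+2\sqrt2$. The factor is the same in every dimension, and an explicit quadratic CNN attains it.
\item In the same setting, every implementation of the CNO activation layer with receptive field $k$ has error at least of order $k^{-1/2}$. For aliasing tolerances below a constant times $k^{-2}$, we determine the best error up to constants.
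\item On $\R^d$, for spectra of finite measure and finitely generated shift-invariant input frames, a local alias-free operator satisfying a mild growth condition is a polynomial. Its degree is bounded in terms of the discretization alone, and it is linear in the Lipschitz case. For Nyquist sampling and infinite receptive fields, a logarithmic integral decides whether nonlinear Lipschitz examples exist.
\end{itemize}
Thus the long-range filters in the theory of CNOs are necessary, and the cost of shortening them can be computed. All proofs are in the Supplementary Material ({\bf SM}).

\section{Locality and Aliasing.}\label{sec:setting}

\paragraph{Setting.} Let $d,w\ge1$ and $n=2w+1$. We measure length in pixels, so the domain is $D=(\R/n\Z)^d$ and the grid is $\Z_n^d$. Put
\[
\Xi=\{2\pi j/n:\ |j|\le w\}\subset(-\pi,\pi),\qquad e_\xi(x)=e^{i\xi\cdot x}.
\]
The space $\B_w$ of \emph{bandlimited functions} consists of the real functions in the span of $e_\xi$, $\xi\in\Xi^d$, and $P_w$ is the orthogonal projection onto it. Sampling identifies $\B_w$ with the real arrays on the grid, and
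\[
\|u\|^2:=n^{-d}\int_D|u|^2=n^{-d}\sum_{x\in\Z_n^d}|u(x)|^2,\qquad u\in\B_w .
\]
Hence every algorithm that maps a $p$-channel array on this grid to an array on the same grid defines a map $F:\B_w^p\to\B_w$. Several output channels can be treated one at a time.

\paragraph{Local Maps.} We call $F$ \emph{$k$-local} if, for each grid point $x$, the value $F(u)(x)$ depends only on the samples of $u$ in a box of $k\times\dots\times k$ consecutive grid points. The box and the rule may both vary with $x$. This allows position-dependent weights, padding, and internal up- and downsampling by finite filters.

\paragraph{Alias-Free Maps.} Let $\tau_tu=u(\cdot+t)$. We call $F$ \emph{alias-free} if
\begin{equation}\label{eq:af}
F(\tau_tu)=\tau_tF(u)\qquad\text{for all }t\in\R^d
\end{equation}
and all $u$. This is the criterion used in \cite{Karras,Michaeli,Scanvic}. It is also necessary for the continuous-discrete equivalence of \cite{ReNO,CNO} to hold for a CNO. Indeed, the aliasing error of an implementation $F$ of an operator $U$ is $U-F$, and every continuous CNO commutes with translations of its input channels. By requiring only \eqref{eq:af}, we let the designer choose any translation-equivariant $U$, even after seeing $F$.

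\paragraph{Three Distances.} For quantitative statements we take a random input
\begin{equation}\label{eq:input}
u=a+\gamma .
\end{equation}
Here $a\in\B_w^p$ has an arbitrary law that is invariant under all $\tau_t$. The term $\gamma$ is independent white noise, meaning that its samples are i.i.d.\ centered Gaussians of positive variance. For measurable $F$ put $\ms{F}^2=\E\|F(u)\|^2$. In this norm we define
\begin{itemize}
\item the \emph{aliasing} $\cA(F)$, the distance from $F$ to the alias-free maps;
\item the \emph{nonlocality} $\cL_k(F)$, the distance from $F$ to the $k$-local maps;
\item the \emph{nonlinearity} $\cN(F)$, the distance from $F(a+\gamma)$ to the functions $b(a)+A(a)\gamma$ that are affine in $\gamma$.
\end{itemize}
When $a=0$, $\cN(F)$ is the distance from $F$ to the affine maps.

\section{Limits on Local Alias-Free Maps.}

Our first theorem gives the exact receptive field at which nonlinearity becomes possible.

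\begin{theorem}\label{thm:exact}
Let $\mathcal O\subset\B_w^p$ be open, connected and translation-invariant.
\begin{enumerate}
\item[(i)] If $F:\B_w^p\to\B_w$ is continuous and $w$-local, and satisfies \eqref{eq:af} for $u\in\mathcal O$, then $F$ is affine on $\mathcal O$.
\item[(ii)] There is a nonzero homogeneous quadratic map $\B_w\to\B_w$ that is alias-free and $(w+1)$-local.
\end{enumerate}
Both statements also hold when locality is counted in points of a finer uniform grid, with any number $N\ge n$ of points per side.
\end{theorem}

Pointwise limits of affine maps are affine. Hence networks as in (i) approximate only affine operators, even as $w\to\infty$. This applies equally when the target is the solution operator of a nonlinear PDE with a very small domain of dependence.

The next theorem is a stable version. It is an inequality between the three distances that holds for every map.

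\begin{theorem}\label{thm:sharp}
Let $\lambda=3-2\sqrt2$. There is an absolute constant $C$ such that the following hold for all $d,p,k\ge1$ and $n\ge Ck^3$.
\begin{enumerate}
\item[(i)] For every input law \eqref{eq:input} and every $F:\B_w^p\to\B_w$ with $\ms F<\infty$,
\begin{equation}\label{eq:main}
\cA(F)+\cL_k(F)\ \ge\ \frac{\lambda^k}{Ck^3}\,\cN(F).
\end{equation}
\item[(ii)] For $a=0$, there is a $k$-local quadratic map $F$ with $\cN(F)>0$ and
\[
\cA(F)\le C\sqrt d\,k\,\lambda^k\,\cN(F).
\]
\end{enumerate}
\end{theorem}

In one dimension, the map in (ii) is $F(u)(x)=\sum_{y,y'}h_{yy'}u(x+y)u(x+y')$ at grid points $x$, where
\begin{equation}\label{eq:cheb}
\sum_{y,y'}h_{yy'}e^{i(y\xi_1+y'\xi_2)}=H(\xi_1,\xi_2):=T_R\bigl(5+4\cos\xi_1+4\cos\xi_2+4\cos(\xi_1+\xi_2)\bigr).
\end{equation}
Here $T_R$ is the Chebyshev polynomial of degree $R=\lfloor(k-1)/2\rfloor$. In higher dimensions we take the tensor power of the kernel $h$. Since a quadratic form is a signed sum of squares, $F$ is a CNN with one hidden layer and the square activation. By (i), no choice of depth or activation improves its exponential rate.

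\section{The Activation Layer of CNO.}

The bound \eqref{eq:main} is small because a map may confine its nonlinearity to the lowest frequencies. A CNO asks for more. Its continuous activation layer is
\[
\Sigma(u)=P_w\,\sigma(u),
\]
which is nonlinear on the whole band. Take $p=1$, $a=0$ and noise of unit variance, and define
\[
\delta(k,\eps)=\inf\bigl\{\ms{F-\Sigma}:\ F\text{ is $k$-local and }\cA(F)\le\eps\bigr\}.
\]

\begin{theorem}\label{thm:layer}
Let $\sigma:\R\to\R$ be Lipschitz and not affine. There is $C=C(\sigma,d)$ such that the following hold for $n\ge Ck^2$.
\begin{enumerate}
\item[(i)] Every $k$-local map $F$ satisfies $\ms{F-\Sigma}^2\ge1/(Ck)$.
\item[(ii)] If $0<\eps\le1/(Ck^2)$, then
\[
C^{-1}\kappa\le\delta(k,\eps)^2\le C\kappa,\qquad\text{where }\kappa=\min\Bigl\{1,\frac{\log(1/\eps)}k\Bigr\}.
\]
\end{enumerate}
\end{theorem}

Part (i) bounds the aliasing error in the sense of \cite{ReNO}, with the intended operator $\Sigma$ held fixed. It holds for every upsampling factor. Part (ii) says that, in the stated range, a small error $\delta$ and aliasing $\eps$ together cost a receptive field of order $\delta^{-2}\log(1/\eps)$. The upper bound is attained by windowed sinc filters that leave a guard band below the Nyquist frequency, in the spirit of \cite{Karras}. With sufficient upsampling, this design is therefore optimal up to constants among all local networks.

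\section{General Frames and Infinite Filters.}

The framework of \cite{ReNO} permits other spaces and other discretizations. We now examine whether they remove the obstruction.

\paragraph{Setting.} We work on $\R^d$, with $\hat f(\xi)=\int f(x)e^{-2\pi ix\cdot\xi}dx$. For a measurable set $\Omega=-\Omega$, let $PW_\Omega$ be the space of real $L^2$ functions whose Fourier transform vanishes outside $\Omega$. These are the closed translation-invariant subspaces of real $L^2(\R^d)$. Fix two such sets $\Omega,\Omega'$ of finite positive measure. Inputs are represented by their inner products with a system
\[
\psi_i(\cdot-y),\qquad 1\le i\le p,\quad y\in\Lambda,
\]
that is complete in $PW_\Omega$, where $\Lambda$ is a lattice. Outputs are represented by their inner products with any complete system $(\varphi_\beta)$ in $PW_{\Omega'}$. This includes point samples with any amount of oversampling, cell averages and filter banks.

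An operator $U:PW_\Omega\to PW_{\Omega'}$ is alias-free if it satisfies \eqref{eq:af}. We call it \emph{local} if each $\langle Uf,\varphi_\beta\rangle$ is a function $\phi_\beta$ of finitely many input coefficients, with
\begin{equation}\label{eq:tame}
|\phi_\beta(v)-\phi_\beta(v')|\le C_\beta(1+|v|+|v'|)^{C_\beta}|v-v'|.
\end{equation}
Finite networks with Lipschitz or polynomial activations satisfy \eqref{eq:tame}.

\begin{theorem}\label{thm:frames}
There is $\omega>0$, depending only on the input system and equal to $|\Omega|$ when $p=1$, with the following property. If $U:PW_\Omega\to PW_{\Omega'}$ is local and alias-free, then every output coefficient is a polynomial in the input coefficients of degree at most
\[
\bigl(|\Omega'|/\omega\bigr)^{1/d}.
\]
If the functions $\phi_\beta$ are globally Lipschitz, then $U$ is linear.
\end{theorem}

The degree bound is attained. Take $\Omega=[-\frac12,\frac12]^d$, $\Omega'=m\Omega$, point samples on $m^{-1}\Z^d$, and $Uf=f^m$. For $p=1$, any nonlinearity therefore requires an output spectrum at least $2^d$ times as large as the input spectrum. The last assertion covers finite networks with ReLU, leaky ReLU, GELU or $\tanh$ activations.

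\paragraph{Infinite Receptive Fields.} Finally, we let every sample influence the output, with a strength that decays with distance. Below, $|j|$ is the maximum norm.

\begin{theorem}\label{thm:decay}
Let $\Omega=[-\frac12,\frac12]^d$, and let $\rho:[0,\infty)\to(0,1]$ be nonincreasing with $\sum_{j\in\Z^d}\rho(|j|)<\infty$. A nonlinear alias-free operator $U:PW_\Omega\to PW_\Omega$ satisfying
\begin{equation}\label{eq:decay}
|Uf(0)-Uf'(0)|\le C\sum_{j\in\Z^d}\rho(|j|)\,|f(j)-f'(j)|\qquad(f,f'\in PW_\Omega)
\end{equation}
for some $C$ exists if and only if
\begin{equation}\label{eq:log}
\int_1^\infty\frac{\log(1/\rho(r))}{r^2}\,dr<\infty .
\end{equation}
\end{theorem}

Thus tails like $e^{-r/\log^2r}$ are possible, while tails like $e^{-r/\log r}$ or $e^{-cr}$ are not.

\section{Discussion.}

\paragraph{Summary.} In the settings above, exact absence of aliasing forces a local network to be affine unless its output spectrum is enlarged, and a Lipschitz local network gains nothing from such an enlargement. Aliasing can nevertheless be made exponentially small in the receptive field, and we have found the optimal exponent. For the CNO activation layer, the larger cost is in accuracy, which at best improves like $k^{-1/2}$.

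\paragraph{Comparison to Related Work.} The closest results that we know come from lattice field theory. Kato, Sakamoto and So \cite{KSS} proved that a local product and a local difference operator cannot satisfy the Leibniz rule. Bergner \cite{Bergner} showed that the product has to be nonlocal even when the spectral derivative is used. Since that derivative generates subpixel translations, his argument excludes nonzero alias-free \emph{multilinear} products with exponentially decaying, shift-invariant kernels on the infinite lattice: their symbols are analytic and vanish on an open set. This mechanism underlies our results too. We add the treatment of arbitrary nonsmooth maps, the exact threshold on finite grids, the sharp quantitative bounds and general frames. Continuous translations of lattice models are also studied in \cite{LKM}.

For pointwise nonlinearities it is classical that a non-polynomial function of a Gaussian process is not bandlimited, and Wise \cite{Wise} treats inputs with an independent Gaussian component. Theorem \ref{thm:frames} develops this idea for functions of several filtered signals and for arbitrary spectra of finite measure. Its bound is a nonlinear counterpart of Landau's density condition \cite{Landau}.

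For linear filters, exponential leakage rates are due to Slepian \cite{Slepian}, and the relation between length, attenuation and transition width is Kaiser's design rule \cite{Kaiser}. Theorem \ref{thm:layer} shows that nonlinear networks obey the same rule. Restricting a polynomial to a curve, as in Lemma \ref{lem:curve}, is a standard device in pluripotential theory \cite{Klimek}. The choice of curve there is what makes the sharp exponent uniform over all orders of nonlinearity. Condition \eqref{eq:log} comes from the theorems of Ingham and Levinson \cite{Ingham,Levinson}.

\paragraph{Limitations and Future Work.} Our results do not contradict the theorems of \cite{CNO}, which use ideal filters. They also do not bound its test errors. The quantitative statements measure the response to broadband noise, and errors on smooth, well-resolved data can be much smaller. On a small grid, the receptive field of a whole U-Net may cover the domain. Our bounds then constrain its individual layers, and they constrain the whole network on larger grids. Theorems \ref{thm:sharp} and \ref{thm:layer} are proved for odd grid sizes that are polynomially larger than $k$, and the power of $k$ in \eqref{eq:main} is not determined. We assume linear discretizations throughout. It would be interesting to know whether data-dependent sampling avoids the obstruction.

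\appendix
\bigskip
\begin{center}
{\bf Supplementary Material for:}\\
Sharp limits on the locality of alias-free neural operators.
\end{center}

The classical facts (F1)--(F4) used below are stated in {\bf SM} \ref{app:aux}. The letters $c,C$ denote positive constants that may change from line to line.

\section{Proof of Theorem \ref{thm:exact} of Main Text}

\begin{lemma}\label{lem:peel}
Let $z_{-w},\dots,z_w\in\C$ be distinct and let $r\in\Z$. Suppose that $P(X,Y)$ has degree less than $w$ in each variable and that $P(z_i,z_j)=0$ whenever $|i+j+r|>w$. Then $P=0$.
\end{lemma}

\begin{proof}
Call $(i,j)$ aliased if $|i+j+r|>w$. We remove linear factors from $P$ one pair at a time. At each stage there are integers $a,b\ge0$ such that the remaining factor $Q$ has degree less than $k':=w-a-b$ in each variable, and vanishes at the aliased pairs with $-w+b\le i,j\le w-a$. Initially $a=b=0$ and $Q=P$.

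Suppose $k'\ge1$. In the row $j=w-a$, all $i>a-r$ are aliased. In the row $j=-w+b$, all $i<-b-r$ are aliased. The two rows therefore contain at least
\[
\min\{w-2a+r,\ n-a-b\}\quad\text{and}\quad\min\{w-2b-r,\ n-a-b\}
\]
zeros of $Q$, respectively. We have $(w-2a+r)+(w-2b-r)=2k'$ and $n-a-b\ge k'$. So one of these rows, say $j=l$, contains at least $k'$ zeros, and $Q(X,z_l)\equiv0$. The aliased set is symmetric, so also $Q(z_l,Y)\equiv0$. Divide $Q$ by $(X-z_l)(Y-z_l)$ and increase $a$ or $b$ by one, so as to remove the index $l$. After $w$ steps the remaining factor has negative degree, hence is zero.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exact}]
We use a grid with $N\ge n$ points per side and put $z_j=e^{2\pi ij/N}$ for $|j|\le w$. These numbers are distinct.

\textbf{Step 1: smoothing.} Convolve $F$ with a smooth radial probability density supported in the ball of radius $\eta$ of the finite-dimensional space $\B_w^p$. The result $F_\eta$ is smooth and $w$-local. Since each $\tau_t$ is orthogonal, $F_\eta$ satisfies \eqref{eq:af} on the open invariant set $\mathcal O_\eta$ of points whose closed $\eta$-ball lies in $\mathcal O$. It suffices to show that $D^2F_\eta=0$ on $\mathcal O_\eta$. Letting $\eta\to0$ then shows that $F$ is locally affine on $\mathcal O$, and connectedness gives (i).

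\textbf{Step 2: the Hessian vanishes.} Put $\Phi(u)=F_\eta(u)(0)$, so that $F_\eta(u)(x)=\Phi(\tau_xu)$ for $u\in\mathcal O_\eta$ and all real $x$. Extend Hessians complex bilinearly. Let $v$ and $v'$ be the modes $e_\xi$ and $e_{\xi'}$, each placed in one channel. Differentiating twice gives
\begin{equation}\label{eq:hess}
D^2F_\eta(u)[v,v'](x)=e^{i(\xi+\xi')\cdot x}\,D^2\Phi(\tau_xu)[v,v'] .
\end{equation}
Fix the channels and all frequency coordinates except $\xi_1=2\pi j/n$ and $\xi_1'=2\pi j'/n$. Since $\Phi$ depends only on the samples in one box of side $w$, its Hessian at any point is a bilinear form in those samples. As a function of $(j,j')$, the quantity $D^2\Phi(\tau_xu)[v,v']$ therefore has the form
\[
(z_jz_{j'})^{y_0}P(z_j,z_{j'}),
\]
where $y_0$ is a fixed integer and $P$ has degree less than $w$ in each variable. Functions of this form make up a finite-dimensional linear space.

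Take $x=(t,0,\dots,0)$. The $r$-th Fourier coefficient in $t\in\R/n\Z$ of $D^2\Phi(\tau_xu)[v,v']$ then has the same form. The left side of \eqref{eq:hess} is bandlimited, so this coefficient vanishes whenever $|j+j'+r|>w$. By Lemma \ref{lem:peel} it vanishes for all $j,j'$. This holds for every $r$, so $D^2\Phi=0$ on $\mathcal O_\eta$. By \eqref{eq:hess}, $D^2F_\eta=0$ there.

\textbf{Step 3: width $w+1$ suffices.} The symmetric polynomials $P=\sum_{y,y'=0}^wh_{yy'}X^yY^{y'}$ form a space of dimension $(w+1)(w+2)/2$. The number of pairs $-w\le j\le j'\le w$ with $|j+j'|>w$ is $w(w+1)/2+\lceil w/2\rceil$, which is smaller. So some symmetric $P\ne0$ vanishes at all the corresponding points $(z_j,z_{j'})$. These conditions are invariant under complex conjugation, so we may take $h$ real. For all real $x$, define
\[
F(u)(x)=\sum_{y,y'\in\{0,\dots,w\}^d}\ \prod_{i=1}^dh_{y_iy_i'}\ u\bigl(x+\tfrac nNy\bigr)\,u\bigl(x+\tfrac nNy'\bigr).
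\]
This map commutes with translations and is $(w+1)$-local. A pair of modes with indices $j,j'\in\{-w,\dots,w\}^d$ contributes with the factor $\prod_iP(z_{j_i},z_{j_i'})$. This factor vanishes if $j+j'$ is outside the band, so $F(u)\in\B_w$. It is symmetric and not identically zero, because $P$ has degree less than $n$ in each variable. Hence $F\ne0$.
\end{proof}

\section{Proof of Theorem \ref{thm:sharp} of Main Text}\label{app:sharp}

Constants in this section are absolute. The main step is an estimate for polynomials in two variables that is uniform in an offset $s$. The offset will account for all the remaining frequencies in an interaction of arbitrary order. We abbreviate $P(e^{i\xi_1},e^{i\xi_2})$ to $P(\xi)$.

\begin{lemma}\label{lem:curve}
Let $s\in\R$, $0\le\eta\le1$ and
\[
E=\{\xi\in[-\pi,\pi]^2:\ |\xi_1+\xi_2+s|\ge\pi+\eta\}.
\]
If $P$ has degree at most $m$ in each variable, then
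\[
\max_{[-\pi,\pi]^2}|P|\le\Bigl(\cot\frac{\pi-\eta}8\Bigr)^{2m}\max_E|P|.
\]
\end{lemma}

\begin{proof}
Put $b=\pi+\eta$. By continuity it suffices to bound $|P(\xi^*)|$ for $\xi^*\in(-\pi,\pi)^2\setminus E$. For $\theta\in[0,1]$, set $\theta_1=1-\theta$ and $\theta_2=\theta$, and consider the curve
\[
\xi_j(t)=2\arctan\bigl(\tan(\xi_j^*/2)+\theta_jt\bigr),\qquad t\in\R,\quad j=1,2 .
\]
The sum $\xi_1(t)+\xi_2(t)$ is increasing. So $I=\{t:|\xi_1(t)+\xi_2(t)+s|<b\}$ is an open interval containing $0$. Let
\[
\alpha_j(\theta)=\int_I\xi_j'(t)\,dt,\qquad\text{so that}\qquad\alpha_1+\alpha_2\le2b .
\]

We first choose the curve. By Fatou's lemma, each $\alpha_j$ is lower semicontinuous in $\theta$. Thus $\{\alpha_1>b\}$ and $\{\alpha_2>b\}$ are disjoint, relatively open subsets of $[0,1]$. Neither is the whole interval, since $\alpha_1(1)=\alpha_2(0)=0$. By connectedness they do not cover $[0,1]$. Fix $\theta$ with $\alpha_1,\alpha_2\le b$.

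Since $b<2\pi$, we have $I\ne\R$. So $K=(\R\cup\{\infty\})\setminus I$ is a nondegenerate closed arc. If $\theta_j=0$, then $z_j(t)=e^{i\xi_j(t)}$ is constant. If $\theta_j>0$, it is a M\"obius map from $\R\cup\{\infty\}$ onto the unit circle, with a pole $t_j\notin\R$. In that case it maps $K$ onto an arc of length $2\pi-\alpha_j\ge\pi-\eta$. By (F2) and conformal invariance, the Green function of the complement of $K$ satisfies
\[
g_K(0,t_j)=g_{z_j(K)}(z_j(0),\infty)\le\log\cot\frac{\pi-\eta}8 .
\]

The function $f(t)=P(z_1(t),z_2(t))$ is rational. Each nonconstant $z_j$ contributes a pole of order at most $m$ at $t_j$, and there are no other poles. Finite points of $K$ are mapped into $E$, so $|f|\le\max_E|P|$ on $K$ by continuity. The function $\log|f|-m\sum_{j:\theta_j>0}g_K(\cdot,t_j)$ is subharmonic off $K$. The maximum principle, applied at $t=0$, gives the claim.
\end{proof}

\begin{lemma}\label{lem:grid}
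Let $n\ge Ck^3$, $s\in\R$, and let $P$ have degree less than $k$ in each variable. Then
\[
\sum_{\xi\in\Xi^2:\ |\xi_1+\xi_2+s|>\pi}|P(\xi)|^2\ \ge\ ck^{-6}\lambda^{2k}\sum_{\xi\in\Xi^2}|P(\xi)|^2 .
\]
\end{lemma}

\begin{proof}
Let $M=\max_{[-\pi,\pi]^2}|P|$, and apply Lemma \ref{lem:curve} with $\eta=1/k$. Since $\cot^2(\pi/8)=1/\lambda$ and $\log\cot$ is Lipschitz on $[(\pi-1)/8,\pi/8]$, there is $\xi^0\in E$ with $|P(\xi^0)|\ge c\lambda^kM$.

Choose a closed axis-parallel square $S\subset[-\pi,\pi]^2$ of side $1/(3k)$ that contains $\xi^0$. Throughout $S$ we have $|\xi_1+\xi_2+s|>\pi$. By (F3), both partial derivatives of $P$ are bounded on $S$ by $Ck^3\max_S|P|$. Hence $|P|\ge\frac12\max_S|P|$ on a subsquare of side $ck^{-3}$. For $n\ge Ck^3$, this subsquare contains at least $cn^2k^{-6}$ points of $\Xi^2$. The left side is therefore at least $cn^2k^{-6}\lambda^{2k}M^2$, while $\sum_{\Xi^2}|P|^2\le n^2M^2$.
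\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
After rescaling the input, we may assume that the noise has unit variance.

\textbf{Step 1: weights.} On the complex space $L^2(a,\gamma)$, let $V_t$ be composition with the translation of both $a$ and $\gamma$ by $(t,0,\dots,0)$. This is a continuous unitary representation of $\R/n\Z$. Say that $\Phi$ has \emph{weight} $r\in\Z$ if $V_t\Phi=e^{2\pi irt/n}\Phi$. Let $\Pi$ be the orthogonal projection onto the weights with $|r|>w$.

If $U$ is alias-free, the Fourier coefficient of $U(a+\gamma)$ at $\xi\in\Xi^d$ has weight $n\xi_1/(2\pi)\in[-w,w]$. So $\Pi$ annihilates $U(a+\gamma)(x)$. With $\Phi_x=F(a+\gamma)(x)$, it follows that
\begin{equation}\label{eq:Pi}
\cA(F)^2\ge n^{-d}\sum_{x\in\Z_n^d}\|\Pi\Phi_x\|^2 .
\end{equation}

\textbf{Step 2: chaos expansion.} Let $\cH$ be the complex span of the samples of $\gamma$. By (F1), $\Phi_x$ has components $h_{m,x}\in L^2(a)\otimes\cH^{\otimes m}$, and $V_t$ acts on them factor by factor. The components with $m\le1$ are the functions affine in $\gamma$. Thus
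\begin{equation}\label{eq:N}
\cN(F)^2=n^{-d}\sum_x\sum_{m\ge2}\|h_{m,x}\|^2,\qquad\|\Pi\Phi_x\|^2=\sum_{m\ge0}\|\Pi h_{m,x}\|^2 .
\end{equation}

Write $\cH=\C^n\otimes\cH'$, where the first factor records the first spatial coordinate of a sample. Its standard basis vectors are $\delta_y=n^{-1/2}\sum_{\xi\in\Xi}e^{i\xi y}f_\xi$, where the $f_\xi$ are orthonormal and $f_\xi$ has weight $n\xi/(2\pi)$. For $m\ge2$, separate this factor from the first two copies of $\cH$:
\[
L^2(a)\otimes\cH^{\otimes m}=\C^n\otimes\C^n\otimes\mathcal K_m .
\]
Choose an orthonormal basis of $\mathcal K_m$ consisting of weight vectors.

Suppose now that $F$ is $k$-local. For fixed $a$, the variable $\Phi_x$ depends only on the samples of $\gamma$ in one box. By (F1), the component of $h_{m,x}$ along a basis vector of weight $r$ is $\sum_{y,y'}c_{yy'}\delta_y\otimes\delta_{y'}$, with $y,y'$ in a set of $k$ consecutive residues. Its coordinate along $f_{\xi_1}\otimes f_{\xi_2}$ has modulus $|P(\xi)|$, for a polynomial $P$ of degree less than $k$ in each variable. The projection $\Pi$ keeps this coordinate exactly when $|\xi_1+\xi_2+2\pi r/n|>\pi$. Apply Lemma \ref{lem:grid} and sum over the basis of $\mathcal K_m$ to get
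\[
\|\Pi h_{m,x}\|^2\ge ck^{-6}\lambda^{2k}\|h_{m,x}\|^2\qquad(m\ge2).
\]
By \eqref{eq:Pi} and \eqref{eq:N}, $\cN(F)\le K\cA(F)$ with $K=Ck^3\lambda^{-k}$.

For general $F$ and any $k$-local $F'$, the triangle inequality now gives
\[
\cN(F)\le K\cA(F)+(K+1)\ms{F-F'} .
\]
Taking the infimum over $F'$ proves (i).

\textbf{Step 3: the extremal map.} The function $H$ in \eqref{eq:cheb} is real, even and symmetric, and has degree at most $R$ in each variable. So $h$ is real, symmetric and supported in $[-R,R]^2$. The argument of $T_R$ can be written in two ways, as
\[
2\bigl|1+e^{i\xi_1}+e^{-i\xi_2}\bigr|^2-1\qquad\text{and as}\qquad1+16\cos\frac{\xi_1}2\cos\frac{\xi_2}2\cos\frac{\xi_1+\xi_2}2 .
\]
It therefore lies in $[-1,1]$ when $\xi\in[-\pi,\pi]^2$ and $|\xi_1+\xi_2|>\pi$, so $|H|\le1$ there. On the other hand,
\[
H(0,0)=T_R(17)\ge\tfrac12(17+12\sqrt2)^R=\tfrac12\lambda^{-2R}.
\]
By Parseval and Cauchy--Schwarz, $n^{-2}\sum_{\Xi^2}H^2=\sum h_{yy'}^2\ge H(0,0)^2/k^2$. So the pairs with $|\xi_1+\xi_2|>\pi$ carry a fraction at most $4k^2\lambda^{4R}$ of $\sum_{\Xi^2}H^2$.

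Let $q(u)(x)$ be the quadratic expression with kernel $h^{\otimes d}$, applied to the first input channel and defined for all real $x$. Its symbol is $H_d(\xi,\xi')=\prod_iH(\xi_i,\xi_i')$. Let $F(u)\in\B_w$ interpolate $q(u)$ on the grid, and let $U(u)=P_wq(u)$. Then $F$ is $k$-local and $U$ is alias-free. The variance formula for Gaussian quadratic forms gives
\[
\cN(F)^2=2n^{-2d}\sum_{\xi,\xi'\in\Xi^d}H_d^2,\qquad
\ms{F-U}^2=2n^{-2d}\sum_{\xi+\xi'\notin\Xi^d}H_d^2 .
\]
A union bound over the $d$ coordinates yields $\cA(F)^2\le4dk^2\lambda^{4R}\cN(F)^2$. Since $2R\ge k-2$, this proves (ii).
\end{proof}

\section{Proof of Theorem \ref{thm:layer} of Main Text}

Constants in this section depend on $\sigma$ and $d$. For part (ii), put $L=\log(1/\eps)$. We may assume $L\ge1$, so that $\kappa\ge1/k$.

\begin{proof}
\textbf{Step 1: reduction to one variable.} Since $\sigma$ is not affine, it has a nonzero coefficient $\sigma_m$ with $m\ge2$ in the orthonormal Hermite basis. For every real $x$, the variable $\gamma(x)$ is the unit vector $n^{-d/2}\sum_{\xi\in\Xi^d}e^{i\xi\cdot x}f_\xi$ of $\cH$, where the $f_\xi$ are now the normalized Fourier coefficients of $\gamma$. The $m$-th chaos component of $\sigma(\gamma(x))$ is $\sigma_m\gamma(x)^{\otimes m}$.

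At a grid point $x$, expand $m$-th chaos components in the vectors
\[
n^{-dm/2}e^{i(\xi^1+\dots+\xi^m)\cdot x}f_{\xi^1}\otimes\dots\otimes f_{\xi^m},\qquad\xi^1,\dots,\xi^m\in\Xi^d .
\]
Squared norms are then averages of squared moduli of coefficients. The coefficients of $\Sigma(\gamma)(x)$ equal $\sigma_m$ if $\xi^1+\dots+\xi^m\in[-\pi,\pi]^d$, and are zero otherwise.

Freeze all $md$ scalar frequencies except $\theta=\xi^1_1$. Consider only frozen values for which $s=\xi^2_1+\dots+\xi^m_1\in[\pi/2,\pi]$ and the sums in the other $d-1$ coordinates lie in $[-\pi,\pi]$. For $n\ge C$, these make up a proportion at least $c$ of all frozen values. On such a slice the coefficients of $\Sigma$ are $\sigma_m\one_{\theta\le\theta_0}$, where $\theta_0=\pi-s\in[0,\pi/2]$. The coefficients of a $k$-local map $F$ are
\[
q(\theta)=\sum_{y\in J}c_ye^{iy\theta},
\]
for a set $J$ of $k$ consecutive integers. The projection $\Pi$ keeps exactly the coefficients with $\theta>\theta_0$.

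\textbf{Step 2: proof of (i).} Let $\beta$ be the proportion of $\theta\in\Xi$ with $\theta\le\theta_0$. For $n\ge C$ we have $\beta\in[0.4,0.8]$. For $1\le y<n$, the $y$-th discrete Fourier coefficient of $\one_{\theta\le\theta_0}$ has modulus
\[
\frac{|\sin\pi\beta y|}{n\sin(\pi y/n)}\ge\frac{|\sin\pi\beta y|}{\pi y}.
\]
Of any two consecutive integers $y$, one has $|\sin\pi\beta y|\ge\frac12\sin\pi\beta\ge c$. As $n>4k$, at least $k$ of the pairs $\{1,2\},\dots,\{4k-1,4k\}$ avoid $J$ modulo $n$. By Parseval, the mean square error on each of our slices is at least $ck\cdot k^{-2}$. Averaging over slices and grid points proves (i).

\textbf{Step 3: lower bound in (ii).} Let $F$ be $k$-local with $\cA(F)\le\eps$, and put $\delta=\ms{F-\Sigma}$. We may assume $\delta\le1$. By \eqref{eq:Pi} and Markov's inequality, there are a grid point and one of our slices such that
\begin{equation}\label{eq:slice}
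\frac1n\sum_{\theta\in\Xi}|q(\theta)-\sigma_m\one_{\theta\le\theta_0}|^2\le C\delta^2,\qquad
\frac1n\sum_{\theta\in\Xi,\ \theta>\theta_0}|q(\theta)|^2\le C\eps^2 .
\end{equation}
The first bound gives $\max_\R|q|\le C\sqrt k$, by Parseval and Cauchy--Schwarz. By (F3), $|q|$ is at least half of its maximum over $[\theta_0,\pi]$ on a subinterval of length $ck^{-2}$. Since $n\ge Ck^2$, the second bound gives $\max_{[\theta_0,\pi]}|q|\le Ck\eps$. If the constant in the hypothesis on $\eps$ is large enough, we obtain
\[
\max_\R|q|\le e^{L/2},\qquad\max_{[\theta_0,\pi]}|q|\le e^{-L/2},\qquad e^{-L/4}\le\tfrac12|\sigma_m| .
\]

For real $\theta$, $|q(\theta)|=|P(e^{i\theta})|$ with $\deg P<k$. On the complex disc $|\theta-\theta_0|\le\kappa$ we therefore have $|P(e^{i\theta})|\le e^{L/2+k\kappa}\le e^{3L/2}$. Slit this disc along $[\theta_0,\theta_0+\kappa]\subset[\theta_0,\pi]$. For $0<t\le\kappa/256$, the harmonic measure of the circle at $\theta_0-t$ is less than $1/8$, by (F2). The two-constants theorem gives
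\[
\log|q(\theta_0-t)|\le-\frac L2+\frac{2L}8=-\frac L4 .
\]
Thus $|q-\sigma_m|\ge|\sigma_m|/2$ on an interval of length $\kappa/256$ to the left of $\theta_0$. This interval contains at least $cn\kappa$ points of $\Xi$. By \eqref{eq:slice}, $\delta^2\ge c\kappa$.

\textbf{Step 4: upper bound in (ii).} Put $\ell=\lceil L\rceil$, $b=k/(10\ell)$ and $\Delta=e/b$. If $\Delta>1$, then $\kappa\ge c$ and $F=0$ suffices. So assume $\Delta\le1$. Then $k>5$ and $1/k\le\Delta\le C\kappa$.

Let $\nu$ be the probability density on $\R$ proportional to $(\sin(b\xi)/(b\xi))^{2\ell}$. The normalizing integral is at least $c/(b\sqrt\ell)$, so
\[
\int_{|\xi|\ge\Delta}\nu\le Ce^{-2\ell}\le C\eps^2 .
\]
The function $\chi=\one_{[-\pi+\Delta,\pi-\Delta]}*\nu$ is the Fourier transform, in angular frequency, of a real continuous function $g$ supported in $[-k/5,k/5]$. Let $G=g^{\otimes d}$ and $\hat G=\chi^{\otimes d}\ge0$. The translates of $[-\pi+\Delta,\pi-\Delta]$ by $2\pi\Z$ are disjoint. Hence, for $\xi\in[-\pi,\pi]^d$,
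\begin{equation}\label{eq:filter}
\sum_{l\in\Z^d}\hat G(\xi+2\pi l)\le1,\qquad\sum_{l\ne0}\hat G(\xi+2\pi l)\le C\eps^2 .
\end{equation}
Moreover, $1-\hat G\le C\eps^2$ on $[-\pi+2\Delta,\pi-2\Delta]^d$.

Define $\cI:\B_w\to L^2(D)$ by $\cI u=\sum_{y\in\Z^d}u(y)G(\cdot-y)$. By Poisson summation, $\cI e_\xi=\sum_l\hat G(\xi+2\pi l)e_{\xi+2\pi l}$. So $M=P_w\cI$ is the Fourier multiplier $\hat G$ on $\B_w$, and \eqref{eq:filter} gives $\|\cI\|\le1$ and $\|\cI-M\|\le C\eps^2$. Set
\[
F(u)=\cI^*\sigma(\cI u),\qquad U(u)=MP_w\,\sigma(Mu).
\]
At a grid point $y$ we have $F(u)(y)=\int_{\R^d}G(x-y)\sigma(\cI u(x))\,dx$. This uses only samples within distance $2k/5$ of $y$ in each coordinate, so $F$ is $k$-local. The map $U$ is alias-free. Since $\sigma$ is Lipschitz, $\ms{F-U}\le C\eps^2\le\eps/2$.

It remains to estimate
\[
U(u)-\Sigma(u)=MP_w\bigl(\sigma(Mu)-\sigma(u)\bigr)+(M-1)\Sigma(u).
\]
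Each Fourier coefficient of $u$ or of $\Sigma(u)$ is a $Cn^{-d/2}$-Lipschitz function of the vector of samples. By the Gaussian Poincar\'e inequality, its variance is at most $Cn^{-d}$. By translation invariance its mean is zero for $\xi\ne0$, and the mean at $\xi=0$ is bounded. A proportion at most $C\Delta$ of $\Xi^d$ lies outside $[-\pi+2\Delta,\pi-2\Delta]^d$. Consequently
\[
\ms{U-\Sigma}^2\le C\,\E\|(M-1)u\|^2+2\,\E\|(M-1)\Sigma(u)\|^2\le C(\Delta+\eps^4),
\]
and $\ms{F-\Sigma}^2\le C\kappa$. Replacing the integral in $F$ by a sufficiently fine Riemann sum changes $F$ arbitrarily little, so the same bounds hold with a finite upsampling factor.
\end{proof}

\section{Proofs of Theorems \ref{thm:frames} and \ref{thm:decay} of Main Text}

Let $W$ be white noise on $\R^d$, viewed as an isometry from real $L^2(\R^d)$ onto a space of centered Gaussian variables. The $m$-th chaos component of a function of $W$ is then an element of $L^2(\R^{dm})$.

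\begin{lemma}\label{lem:spec}
Let $U:PW_\Omega\to PW_{\Omega'}$ be alias-free and $\varphi\in PW_{\Omega'}$. Suppose that $\langle Uf,\varphi\rangle=\phi((\langle f,g_i\rangle)_i)$ for an orthonormal family $(g_i)$ in $PW_\Omega$. Assume one of the following:
\begin{enumerate}
\item[(a)] the family is finite and $\phi$ satisfies \eqref{eq:tame};
\item[(b)] $|\phi(v)-\phi(v')|\le\sum_i\rho_i|v_i-v_i'|$ with positive summable $\rho_i$. In this case extend $\phi$ continuously to the corresponding weighted $\ell^1$ space.
\end{enumerate}
Let $h_m$ be the $m$-th chaos component of $\phi((W(g_i))_i)$. Then, for $m\ge1$,
\[
\hat h_m(\xi^1,\dots,\xi^m)=0\quad\text{for almost all }(\xi^1,\dots,\xi^m)\text{ with }\xi^1+\dots+\xi^m\notin\Omega'.
\]
\end{lemma}

\begin{proof}
The function $U(0)$ is translation-invariant and square integrable. So $U(0)=0$ and $\phi(0)=0$.

Let $Q=[-R,R]^d$. Since $|\Omega|<\infty$, the map $g\mapsto\one_Qg$ is Hilbert--Schmidt on $PW_\Omega$. Hence there is a random $f_R\in PW_\Omega$ with $\langle f_R,g\rangle=W(\one_Qg)$ for $g\in PW_\Omega$. Put
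\[
X_i(x)=W(g_i(\cdot-x)),\qquad X_{R,i}(x)=\langle f_R,g_i(\cdot-x)\rangle,\qquad Y=\phi(X),\qquad Y_R=\phi(X_R).
\]
By \eqref{eq:af}, $Y_R(x)=\langle Uf_R,\varphi(\cdot-x)\rangle$. So the Fourier transform of $Y_R$ is an integrable function that vanishes outside $\Omega'$.

The isometry property of $W$ gives
\[
\int\E|X_{R,i}-\one_QX_i|^2\,dx=\int|Q\,\triangle\,(Q-z)|\,g_i(z)^2\,dz .
\]
This is at most $2|Q|$, and it is $o(|Q|)$ as $R\to\infty$. Since $\one_QY=\phi(\one_QX)$, we obtain
\begin{equation}\label{eq:cut}
\int\E|Y_R-\one_QY|^2\,dx=o(|Q|).
\end{equation}
In case (a), this follows from \eqref{eq:tame}, Cauchy--Schwarz and the equivalence of Gaussian moments. In case (b), it follows from Minkowski's inequality and dominated convergence in $i$.

By (F1), the spectral measure of the stationary process $Y-\E Y$ is the sum over $m\ge1$ of the images of $|\hat h_m|^2\,d\xi^1\cdots d\xi^m$ under addition of the frequencies. It has a density $S\in L^1(\R^d)$. The variance of $|Q|^{-1/2}\widehat{\one_QY}(\xi)$ is $K_R*S(\xi)$, where $K_R=|\widehat{\one_Q}|^2/|Q|$ is the Fej\'er kernel. By \eqref{eq:cut} and Plancherel, $\int_{\R^d\setminus\Omega'}K_R*S\to0$. Since $K_R*S\to S$ in $L^1$, the density $S$ vanishes almost everywhere outside $\Omega'$. This is the claim.
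\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:frames}]
\textbf{Step 1: definition of $\omega$.} A nonzero trigonometric polynomial $\sum_{y\in\Lambda}c_ye^{2\pi iy\cdot\xi}$ is nonzero almost everywhere. So the quotient field $\mathbb K$ of these polynomials acts on measurable functions modulo null sets. Let $\mathbb V$ be the $\mathbb K$-span of $\hat\psi_1,\dots,\hat\psi_p$. For a set $A$ of positive measure, let $N(A)$ be the $\mathbb K$-subspace of elements of $\mathbb V$ that vanish almost everywhere on $A$. Call $A$ \emph{pure} if every element of $\mathbb V\setminus N(A)$ is nonzero almost everywhere on $A$.

Every set of positive measure contains a pure set. Indeed, choose a subset $A$ of positive measure that maximizes $\dim N(A)$. Then $N(A')=N(A)$ for every $A'\subset A$ of positive measure, so $A$ is pure.

Now choose pure sets $A_1,A_2,\ldots\subset\Omega$ successively. If some nonzero $g\in\mathbb V$ vanishes on all the sets chosen so far, choose the next one inside $\{g\ne0\}$. The dimension of $\bigcap_\alpha N(A_\alpha)$ drops at each step, so this intersection is $\{0\}$ after at most $p$ steps. Put $\omega=\min_\alpha|A_\alpha|$. If $p=1$, completeness implies $\hat\psi_1\ne0$ almost everywhere on $\Omega$, and we take $A_1=\Omega$.

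\textbf{Step 2: a product set.} Fix $\beta$. Let $(g_i)$ be an orthonormal basis of the span of the finitely many input functions used by $\phi_\beta$, and write $\langle Uf,\varphi_\beta\rangle=\phi((\langle f,g_i\rangle)_i)$. Case (a) of Lemma \ref{lem:spec} applies. By (F1), $\hat h_m\in V^{\otimes m}$, where $V\subset\mathbb V$ is the complex span of the $\hat g_i$.

Suppose $h_m\ne0$ for some $m\ge1$. The restriction map $V\to\bigoplus_\alpha L^2(A_\alpha)$ is injective, and so is its $m$-th tensor power. Hence $\hat h_m$ is not identically zero on some product $A_{\alpha_1}\times\dots\times A_{\alpha_m}$.

Any element of $V^{\otimes m}$ with this property is nonzero almost everywhere on that product. For $m=1$ this is purity. For $m>1$, write its restriction as $\sum_lb_l(\xi^1)H_l(\xi^2,\dots,\xi^m)$, where the $b_l\in V$ are linearly independent on $A_{\alpha_1}$ and $H_l\in V^{\otimes(m-1)}$. By induction, some $H_l$ is nonzero almost everywhere. So for almost every $(\xi^2,\dots,\xi^m)$ the sum is an element of $V\setminus N(A_{\alpha_1})$, and purity and Fubini's theorem complete the induction.

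\textbf{Step 3: the degree bound.} By Step 2 and Lemma \ref{lem:spec}, the convolution $\one_{A_{\alpha_1}}*\dots*\one_{A_{\alpha_m}}$ vanishes almost everywhere outside $\Omega'$. It is positive at every sum $\xi^1+\dots+\xi^m$ in which each $\xi^i\in A_{\alpha_i}$ is a Lebesgue density point. The Brunn--Minkowski inequality, applied to compact sets of density points, gives
\[
|\Omega'|\ge\Bigl(\sum_{i=1}^m|A_{\alpha_i}|^{1/d}\Bigr)^d\ge m^d\omega .
\]
Thus $h_m=0$ for $m>(|\Omega'|/\omega)^{1/d}$. So $\phi$ agrees almost everywhere, and by continuity everywhere, with a polynomial of the stated degree. A globally Lipschitz polynomial is affine, and $\phi(0)=0$. In the Lipschitz case all output coefficients are therefore linear in $f$, and so is $Uf$ by completeness.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:decay}]
\textbf{Step 1: necessity.} Suppose that the integral in \eqref{eq:log} diverges, and let $U$ be alias-free and satisfy \eqref{eq:decay}. Let $(g_j)_{j\in\Z^d}$ be the orthonormal sinc basis of $PW_\Omega$, so that $\langle f,g_j\rangle=f(j)$. Case (b) of Lemma \ref{lem:spec} applies with $\varphi=g_0$.

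Write $h_m=\sum_jg_j\otimes h_{m,j}$. By \eqref{eq:decay}, averaging $\phi$ over the single variable $W(g_j)$ changes it by at most $C\rho(|j|)$ in $L^2$. By (F1), this averaging removes exactly the terms of $h_m$ that contain a factor $g_j$. Hence $\|h_{m,j}\|\le C\rho(|j|)$.

Let $m\ge2$ and $\eta>0$. Let $b\in L^2(\Omega^{m-1})$ be supported where $\xi^2_1+\dots+\xi^m_1\ge\eta$. By Lemma \ref{lem:spec}, the Fourier series
\[
\sum_{j\in\Z^d}\langle\hat h_{m,j},b\rangle\,e^{-2\pi ij\cdot\xi}
\]
vanishes for $\xi\in\Omega$ with $\xi_1>\frac12-\eta$. Fixing $j_2,\dots,j_d$, we obtain a series in $\xi_1$ that vanishes on an interval and has coefficients $O(\rho(|j_1|))$. By (F4) it is zero. The same holds if $b$ is supported where $\xi^2_1+\dots+\xi^m_1\le-\eta$. As $\eta$ varies, these functions $b$ span a dense subspace, so $h_m=0$.

Thus $\phi$ agrees almost surely with an affine function whose coefficients are $O(\rho(|j|))$. Both functions are continuous on the weighted $\ell^1$ space, in which the law of $(W(g_j))_j$ has full support. So $\phi$ is affine. Since $\phi(0)=0$ and $Uf(x)=U(\tau_xf)(0)$, the operator $U$ is linear.

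\textbf{Step 2: sufficiency.} Suppose that \eqref{eq:log} holds. Then it also holds for $\rho(2r)(1+r)^{-d-1}$. Take the function given by (F4) for this weight, with spectrum in $[-\frac14,\frac14]$, and let $G$ be the $d$-fold tensor power of its squared modulus. Then $G\in PW_\Omega$ is nonzero, and
\[
0\le G(x)\le\rho(2|x|)(1+|x|)^{-d-1}.
\]
Define $Uf=G*\max\{G*f,0\}$. This operator maps $PW_\Omega$ to itself and commutes with translations. It is not affine, because $U(0)=U(-G)=0$ while $U(G)\ne0$.

By the sampling theorem, $G*f=\sum_jf(j)G(\cdot-j)$. Hence
\[
|Uf(0)-Uf'(0)|\le\sum_j(G*G)(-j)\,|f(j)-f'(j)| .
\]
Finally, $(G*G)(-j)\le2\|G\|_{L^1}\sup_{|x|\ge|j|/2}G(x)\le C\rho(|j|)$, which proves \eqref{eq:decay}.
\end{proof}

\section{Auxiliary results}\label{app:aux}

\paragraph{(F1) Wiener chaos \cite[Chapters 2--4]{Janson}.} Let $H$ be a Hilbert space of centered, jointly Gaussian variables. The square integrable functions of these variables are unitarily identified with the direct sum of the symmetric tensor powers of $H$. For a unit vector $X\in H$, the $m$-th orthonormal Hermite polynomial of $X$ corresponds to $X^{\otimes m}$. The summands of order at most $m$ form the closure of the polynomials of degree at most $m$. An orthogonal map of $H$ acts by its tensor powers. Conditional expectation given a closed subspace of $H$ acts by the tensor powers of the orthogonal projection onto it.

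\paragraph{(F2) Green functions and harmonic measure \cite[Chapter 4]{Ransford}.} Let $\Gamma=\{e^{i\theta}:|\theta|\le\ell/2\}$ with $0<\ell<2\pi$. The Green function of its complement is
\[
g_\Gamma(z,\infty)=\tfrac12\log|z|+\log\bigl|\zeta+\sqrt{\zeta^2-1}\bigr|,\qquad\zeta=\frac{z^{1/2}-z^{-1/2}}{2i\sin(\ell/4)},
\]
where the root is chosen so that the last modulus is at least one. Indeed, this function is harmonic on $\C\setminus\Gamma$, vanishes on $\Gamma$, and is $\log|z|-\log\sin(\ell/4)+o(1)$ at infinity. So $\Gamma$ has capacity $\sin(\ell/4)$. On the unit circle, $\zeta$ is real with $|\zeta|\le1/\sin(\ell/4)$, and therefore $g_\Gamma(z,\infty)\le\log\cot(\ell/8)$.

In the unit disc slit along $[0,1]$, the harmonic measure of the circle at the point $-t$ is $\mu=\frac4\pi\arctan\sqrt t$. The two-constants theorem states that a function holomorphic on the closed disc, bounded by $M_1$ on the circle and by $M_0$ on the slit, is bounded by $M_0^{1-\mu}M_1^\mu$ at $-t$.

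\paragraph{(F3) Markov's inequality on a continuum \cite{Pommerenke}.} If $K\subset\C$ is compact and connected with positive capacity, and $\deg P\le m$, then
\[
\max_K|P'|\le\frac{e\,m^2}{2\operatorname{cap}K}\max_K|P| .
\]
In particular, on an interval $J$ of length $\ell\le\pi$, the derivative of $\theta\mapsto P(e^{i\theta})$ is bounded by $Cm^2\ell^{-1}\max_J|P(e^{i\theta})|$.

\paragraph{(F4) The logarithmic integral \cite{Ingham,Levinson}, \cite[Chapters IV and VII]{Koosis}.} Let $\rho:[0,\infty)\to(0,1]$ be nonincreasing. If the integral in \eqref{eq:log} diverges, then an $L^2$ function on the circle that vanishes on an interval and has Fourier coefficients $O(\rho(|j|))$ is zero. If the integral converges, then for each $\eta>0$ there is a nonzero continuous function $g$ on $\R$ with spectrum in $[-\eta,\eta]$ and $|g(x)|\le\rho(|x|)$.

\end{document}
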